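\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Div}{div}

\title{Energy Discrepancies: A Short Proof of the Interpolation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy discrepancy is a training loss for energy-based models, introduced by Schr\"oder et al.\ (2023), which interpolates between score matching and maximum likelihood estimation. We give a short proof of this interpolation theorem. The likelihood bound is the inequality $\log u\le u-1$ applied to an importance weight, and a different weight shows that the data energy is the unique minimiser. The score matching identity comes from following the model density, instead of its energy, along the diffusion. The generator then appears added to its adjoint, and the first-order terms cancel at once. The argument needs no nonlinear partial differential equation, no functional derivatives and no prior facts about relative entropy. It covers locally Lipschitz drifts and assumes no smoothness of the data or of the energy.
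\end{abstract}

\section{Introduction}
An Energy-Based Model (EBM) describes a probability density as $\exp(-U)/Z$, where the energy $U$ is learned and the constant $Z$ is usually out of reach. Maximum likelihood estimation needs $Z$. Score matching \citep{hyvarinen2005} does not, but it uses only local information about the density.

\citet{schroeder2023} proposed Energy Discrepancy (ED) as a loss between these two. Their main result, Theorem~2 of their paper, has two parts. For a diffusion perturbation, ED is a time integral of score matching losses. For a Gaussian perturbation of variance $t$, it differs from the negative log-likelihood by a constant and an error of order $1/t$. Their Theorem~1 shows that ED is convex and identifies the data distribution.

These three statements were proved by three separate methods. The score matching identity uses a nonlinear equation for the perturbed energy. The likelihood bound uses an information-transport inequality. The identification of the minimiser uses first and second variations. Other available routes, compared in Section~\ref{sec:related}, pass through the calculus of Kullback--Leibler (KL) divergences or through a change of measure on path space.

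This note contributes the following. 1) We obtain the likelihood bound and the minimiser from one pointwise inequality, by inserting two explicit weights. 2) We obtain the score matching identity from the linear Fokker--Planck equation in two displayed lines, for all drifts at once. 3) We make the hypotheses precise, including a necessary and sufficient condition for uniqueness of the minimiser.

\section{Energy Discrepancies}\label{sec:background}
Let $p=p_{\mathrm{data}}$ be a positive probability density on a $\sigma$-finite measure space $(\mathcal X,\dd x)$. Let $q(y\vert x)$ be a jointly measurable conditional density on a second such space $(\mathcal Y,\dd y)$. Throughout,
\[
(X,Y)\sim p(x)\,q(y\vert x),\qquad Qf(y):=\int q(y\vert x)f(x)\,\dd x .
\]
An \emph{energy} is a measurable function $U:\mathcal X\to\R$ with $Z:=\int e^{-U}\dd x<\infty$. Its model is $\rho=p_{\mathrm{ebm}}:=e^{-U}/Z$.

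\begin{definition}[Energy discrepancy; \citealp{schroeder2023}]
The contrastive potential and the energy discrepancy of $U$ are
\[
U_q:=-\log Qe^{-U},\qquad \ED_q(p,U):=\E[U(X)]-\E[U_q(Y)] .
\]
We call $U$ \emph{admissible} if both expectations are finite.
\end{definition}

On $\R^d$, the score matching loss of $U$ is the mean of $-\Delta U+\frac12\norm{\nabla U}^2$ under the data. The squared Wasserstein distance $\W_2^2(p,\rho)$ is the infimum of $\E\norm{X-X'}^2$ over all couplings of $X\sim p$ and $X'\sim\rho$.

\section{Estimation and Interpolation}
We begin with the idea behind both inequalities. A perturbed data point can be made to represent the perturbed model by attaching a weight to it. One can weight the point $X$ from which it came. Alternatively, one can weight the noise, so that $Y$ appears to have come from a model sample $X'$. Any such weight bounds the energy discrepancy.

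\subsection{A weighting approach to learning the energy}
\begin{definition}[Weight]
A \emph{weight} for $U$ is a positive random variable $R$, defined jointly with $(X,Y)$, such that
\begin{equation}\label{eq:weight}
\E[R\,f(Y)]=\int f(y)\,Q\rho(y)\,\dd y\qquad\text{for all measurable }f\ge0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:weight}
Let $U$ be an energy and $R$ a weight for it, with $U(X)$ and $\log R$ integrable. Then $U$ is admissible if and only if $\log Qp(Y)$ is integrable. In that case, with $c:=\E[\log Qp(Y)]$,
\begin{equation}\label{eq:sandwich}
\E[\log R]\;\le\;\ED_q(p,U)+\E[\log\rho(X)]-c\;\le\;0 .
\end{equation}
Equality holds on the left if and only if $R$ is almost surely a function of $Y$.
\end{lemma}

The proof is in Appendix~\ref{app:weight}. Our first choice of weight is $R=\rho(X)/p(X)$, which yields the non-parametric estimation theorem. Call $q$ \emph{connected} if $1_A(X)=1_B(Y)$ almost surely, for measurable sets $A$ and $B$, forces $\mathbb P(X\in A)\in\{0,1\}$. Every strictly positive $q$ is connected.

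\begin{theorem}[Non-parametric estimation; \citealp{schroeder2023}]\label{thm:estimation}
Suppose that $U^*:=-\log p$ is admissible. Then all energies in $L^1(p)$ are admissible, $\ED_q(p,\cdot)$ is convex on this set, and $U^*$ minimises it. The minimiser is unique, up to additive constants and null sets, if and only if $q$ is connected.
\end{theorem}

Connectedness is the measure-theoretic form of the $q$-equivalence assumption of \citet{schroeder2023}. Since it is necessary, no case is lost by using it. Appendix~\ref{app:estimation} contains the proof and compares the two conditions.

\subsection{Diffusions as conditional distributions}
Now let $\mathcal X=\mathcal Y=\R^d$ and consider
\[
\dd X_s=a(X_s)\,\dd s+\dd W_s,\qquad X_0\sim p,
\]
where $W$ is a standard Brownian motion independent of $X_0$. We assume that $a$ is locally Lipschitz and that solutions do not explode. This includes the bounded drifts of \citet[Assumption~2]{schroeder2023} as well as linear drifts. Write $q_s$ for the transition density, $p_s$ for the density of $X_s$, and $U_s:=U_{q_s}$ with $U_0=U$. When $a=0$, we have $q_t(y\vert x)=\gamma_t(y-x)$, where $\gamma_t$ is the density of $\mathcal N(0,tI)$.

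\begin{theorem}[Interpolation; \citealp{schroeder2023}]\label{thm:interpolation}
Let $t>0$ and let $U$ be admissible for $q_t$.
\begin{enumerate}
\item If $\E\int_0^t\big(\lvert\Delta U_s\rvert+\norm{\nabla U_s}^2\big)(X_s)\,\dd s<\infty$, then
\[
\ED_{q_t}(p,U)=\int_0^t\E\Big[-\Delta U_s(X_s)+\tfrac12\norm{\nabla U_s(X_s)}^2\Big]\dd s+\mathrm{const.},
\]
where the constant does not depend on $U$.
\item If $a=0$ and $\W_2(p,\rho)<\infty$, then $c(t):=\int p_t\log p_t\,\dd y$ is finite and
\[
-\frac{1}{2t}\W_2^2(p,\rho)\;\le\;\ED_{\gamma_t}(p,U)+\E[\log\rho(X_0)]-c(t)\;\le\;0 .
\]
\end{enumerate}
\end{theorem}

The hypothesis in the first part says that the terms of the score matching loss converge absolutely. The original proof imposes the same condition on $\nabla U_s$ \citep[Appendix~A.4]{schroeder2023}. In the second part, the original bound is empty if $\W_2=\infty$.

The second part is Lemma~\ref{lem:weight} with our other choice of weight, $R=\gamma_t(Y-X')/\gamma_t(Y-X)$. For the first part, put $v_s=e^{-U_s}$ and watch $v_s(X_s)$. The particle moves according to the generator $L$, and the function evolves according to the adjoint $L^*$. Their combined effect is
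\[
L+L^*=\Delta-\Div a ,
\]
so the drift survives only as a multiplier. Taking the logarithm turns this multiplier into an additive term that does not involve $U$.

Appendix~\ref{app:interpolation} proves both parts, the first under the smoothness that the original proof uses. Appendix~\ref{app:rough} removes that smoothness.

\section{Related Work}\label{sec:related}
\textbf{Energy discrepancy as a divergence.}
Up to a constant, ED is a KL contraction in the sense of \citet{lyu2011} and a negative recovery log-likelihood \citep{gao2021}. \citet{schroeder2024} write it as an expected KL divergence between posteriors, which is the shortest earlier route to the minimiser that we know. Lemma~\ref{lem:weight} is the data-processing inequality, with its classical equality case \citep{kullback1951}, written for a single weight. In this form it serves both theorems. Connectedness is the usual indecomposability of a joint distribution \citep[see][]{witsenhausen1975}.

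\textbf{The likelihood limit.}
\citet{schroeder2023} identify the error as a KL divergence and bound it by an inequality of Y.~Wu \citep[see][]{raginsky2013}, which they prove with the chain rule. The shortest standard proof of that inequality combines the joint convexity of KL with its value for two Gaussians \citep[e.g.][Theorem~2.2 and Lemma~3.6]{altschuler2023}. Here these facts, and the positivity of KL, are replaced by the single line \eqref{eq:pointwise} and the expansion of a square. Our Gaussian weight is the simplest case of the coupling by change of measure of \citet{arnaudon2006}.

\textbf{The score matching identity.}
We know of three earlier routes. The first differentiates the KL divergence along the diffusion \citep{lyu2009,wibisono2017,luo2023} and then applies the integration by parts of \citet{hyvarinen2005}. It introduces the score of the data, and boundary terms, only to remove them again. The second takes the equality case of the likelihood bound of \citet{huang2021}, which rests on the Feynman--Kac and Girsanov theorems. \citet{benton2022} extend that bound to general generators, with the integrand $L^*v/v+L\log v$.

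The third route, that of \citet{schroeder2023}, is the closest to ours. It derives a nonlinear equation for $U_s$, substitutes it into It\^o's formula and collects terms. \citet{chen2022} make a similar computation for Schr\"odinger bridges. We keep It\^o's formula but cancel the drift while the problem is still linear, so the nonlinear equation is never needed. The reverse martingale in Appendix~\ref{app:rough} is familiar from \citet{fontbona2016}.

\section{Discussion and Outlook}
Two elementary facts account for the theorems above: $\log u\le u-1$, and $L+L^*=\Delta-\Div a$. Both are applied to individual samples, and expectations are taken last. As a result, we never differentiate the loss or the data density.

\textbf{Limitations:}
The theorems are those of \citet{schroeder2023} and the tools are classical. The simplification consists of removing intermediate results and merging two proofs into one. For a reader who takes the calculus of KL divergences for granted, the saving in the likelihood bound alone is small. Like the original proof, ours uses It\^o's formula and standard parabolic regularity, the latter to give $\Delta U_s$ a meaning. We do not revisit the Monte Carlo approximation in Theorem~3 of that paper.

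\textbf{Outlook:}
Lemma~\ref{lem:weight} uses no Euclidean structure. For Laplace or discrete perturbations, a likelihood bound follows from any weight whose mean logarithm can be estimated.

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}
\begin{proof}
The densities $Qp$ and $Q\rho$ have the same zeros, because $p$ and $\rho$ are positive. Hence $m:=Q\rho(Y)/Qp(Y)$ is almost surely positive and finite, and $\E[m]=1$. Condition \eqref{eq:weight} says that $\E[R\mid Y]=m$, so also $\E[R/m]=1$. Applying $\log u\le u-1$ to $u=R/m$ and to $u=m$ gives
\begin{equation}\label{eq:pointwise}
\log R+1-R/m\;\le\;\log m\;\le\;m-1 .
\end{equation}
Thus $\log m$ is integrable and $\E[\log R]\le\E[\log m]\le0$. Equality on the left means that $R=m$ almost surely, that is, $R=\E[R\mid Y]$. All claims now follow from
\begin{equation}\label{eq:logm}
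\log m=U(X)-U_q(Y)+\log\rho(X)-\log Qp(Y),
\end{equation}
which holds because $U+\log\rho=-\log Z$.
\end{proof}

\subsection{Proof of the Non-Parametric Estimation Theorem \ref{thm:estimation}}\label{app:estimation}
\begin{proof}
Let $U\in L^1(p)$ be an energy. The ratio $R=\rho(X)/p(X)$ is a weight by Tonelli's theorem. Since $U^*$ is admissible, $\log R$ and $\log Qp(Y)$ are integrable. By Lemma~\ref{lem:weight}, $U$ is admissible and
\[
\ED_q(p,U)\;\ge\;c-\E[\log p(X)]\;=\;\ED_q(p,U^*),
\]
with equality exactly when $R$ is almost surely a function of $Y$.

In the case of equality, each event $\{R\le\lambda\}$ is determined by $X$ and also by $Y$. If $q$ is connected, these events have probability $0$ or $1$, so $R$ is constant and $\rho=p$ almost everywhere. If $q$ is not connected, take sets $A,B$ that witness this. For $U=U^*+1_A$ we have $R=e^{-1_B(Y)}/Z$ almost surely, so $U$ is a second minimiser.

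Finally, H\"older's inequality shows that the energies form a convex set and that $(\theta U+(1-\theta)V)_q\ge\theta U_q+(1-\theta)V_q$ for $0<\theta<1$. Hence $\ED_q(p,\cdot)$ is convex.
\end{proof}

\paragraph{Relation to $q$-equivalence.}
\citet{schroeder2023} require that any two points be joined by a finite chain in which consecutive points lie in the support of a common $q(y\vert\cdot)$. On countable spaces with counting measure this implies connectedness: $1_A(x)=1_B(y)$ whenever $q(y\vert x)>0$, so no chain leaves $A$. On general spaces null sets must be discounted. For example, on $[0,2)$ let $q(y\vert x)=1$ if $\lfloor x\rfloor=\lfloor y\rfloor$ or $y=0$, and $q(y\vert x)=0$ otherwise. All points are joined through $y=0$, yet $A=B=[0,1)$ gives a second minimiser.

\subsection{Proof of the Interpolation Theorem \ref{thm:interpolation}}\label{app:interpolation}
\begin{proof}[Proof of part 1]
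Assume for now that $a\in C^1$ and that $(s,y)\mapsto U_s(y)$ is $C^{1,2}$ on $[0,t]\times\R^d$. The generator and its adjoint are
\[
Lf=\tfrac12\Delta f+a\cdot\nabla f,\qquad L^*f=\tfrac12\Delta f-a\cdot\nabla f-f\Div a .
\]
The function $v_s=e^{-U_s}$ is $Z$ times the density of the diffusion started from $\rho$. It\^o's formula for $f\in C_c^\infty$ therefore gives $\frac{\dd}{\dd s}\int fv_s=\int(Lf)\,v_s$, which is the Fokker--Planck equation $\partial_sv_s=L^*v_s$. With all functions evaluated at $X_s$, It\^o's formula now yields
\begin{equation}\label{eq:linear}
\dd v_s(X_s)=(L^*+L)v_s\,\dd s+\nabla v_s\cdot\dd W_s=(\Delta v_s-v_s\Div a)\,\dd s+\nabla v_s\cdot\dd W_s .
\end{equation}
Passing to the logarithm divides this by $v_s$ and subtracts $\frac12\norm{\nabla v_s/v_s}^2\dd s$. Since $\nabla v_s/v_s=-\nabla U_s$ and $\Delta v_s/v_s=-\Delta U_s+\norm{\nabla U_s}^2$, integration over $[r,t]$ gives
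\begin{equation}\label{eq:path}
U_r(X_r)-U_t(X_t)=\int_r^t\Big(-\Delta U_s+\tfrac12\norm{\nabla U_s}^2-\Div a\Big)\dd s-\int_r^t\nabla U_s\cdot\dd W_s .
\end{equation}
Set $r=0$. By hypothesis the stochastic integral is square integrable with mean zero. The term $\int_0^t\Div a(X_s)\,\dd s$ is integrable because all the others are. Taking expectations and using Fubini's theorem proves the claim, with $\mathrm{const.}=-\E\int_0^t\Div a(X_s)\,\dd s$.
\end{proof}

\begin{proof}[Proof of part 2]
Take a coupling $(X,X')$ of $p$ and $\rho$ with $\E\norm{X-X'}^2<\infty$, independent of $W_t$. Put
\[
Y=X+W_t,\qquad R=\frac{\gamma_t(Y-X')}{\gamma_t(Y-X)} .
\]
Conditioning on $(X,X')$ gives $\E[Rf(Y)]=\E\int\gamma_t(y-X')f(y)\,\dd y=\int f\,Q\rho\,\dd y$, so $R$ is a weight. Moreover,
\[
\log R=-\frac{\norm{X-X'}^2}{2t}-\frac{(X-X')\cdot W_t}{t}
\]
is integrable with mean $-\E\norm{X-X'}^2/(2t)$. Apply Lemma~\ref{lem:weight} and optimise over the coupling.
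\end{proof}

\subsection{Measurable Energies and Lipschitz Drifts}\label{app:rough}
We now drop the smoothness assumed in part 1. A Lipschitz drift need not have a classical divergence, so derivatives are understood in the weak sense. Two textbook facts justify the same computation at positive times.
\begin{itemize}
\item[(R)] Let $a$ be locally Lipschitz, and let $(\mu_s)_{s>0}$ be a weakly continuous family of probability measures with $\partial_s\mu_s=L^*\mu_s$ in the sense of distributions. Then $\mu_s$ has a density $v(s,y)$ that is continuous and strictly positive on $(0,\infty)\times\R^d$, and $\partial_sv,\nabla v,\nabla^2v\in L^k_{\mathrm{loc}}$ for all $k<\infty$. For continuity, positivity and $\nabla v$, see \citet[Chapters~6 and~8]{bogachev2015}. The rest is interior $L^k$ regularity for the heat operator \citep{krylov2008}, applied to $(\partial_s-\frac12\Delta)v=-a\cdot\nabla v-v\Div a$.
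\item[(I)] For a continuous $v$ with these weak derivatives, It\^o's formula for $v(s,X_s)$ holds on every $[r,t]\subset(0,\infty)$ up to the exit time from any ball \citep[Section~2.10]{krylov1980}. By non-explosion, it holds on all of $[r,t]$.
\end{itemize}
We use the version of $v_s$ supplied by (R). This changes no expectation, because $X_s$ has a density. Then \eqref{eq:linear} and \eqref{eq:path} hold for every $r>0$, and it remains to let $r=1/n\to0$.

Take the weight $R=\rho(X_0)/p(X_0)$ again. By the Markov property,
\[
m_r:=\E[R\mid X_r]=\E[R\mid X_s,\ s\ge r] .
\]
As $r\downarrow0$, these $\sigma$-fields increase to one that determines $X_0$, since paths are continuous. L\'evy's martingale convergence theorem gives $m_r\to R$ almost surely. By \eqref{eq:logm}, this says that
\[
U(X_0)-U_r(X_r)=\log p_r(X_r)-\log p(X_0)+o(1) .
\]
Add this to \eqref{eq:path}. The integrals involving $U_s$ converge as $r\to0$ by the integrability hypothesis. Hence the limit
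\[
K:=\lim_{r=1/n\to0}\Big(\log p_r(X_r)-\log p(X_0)-\int_r^t\Div a(X_s)\,\dd s\Big)
\]
exists almost surely, and
\[
U(X_0)-U_t(X_t)=\int_0^t\Big(-\Delta U_s+\tfrac12\norm{\nabla U_s}^2\Big)\dd s-\int_0^t\nabla U_s\cdot\dd W_s+K .
\]
The variable $K$ does not involve $U$, and it is integrable because the other terms are. Taking expectations completes the proof of Theorem~\ref{thm:interpolation}, with $\mathrm{const.}=\E[K]$. \qed

\subsection{General Diffusion Coefficients}
\citet[Appendix~A.4]{schroeder2023} also treat $\dd X_s=a(X_s)\,\dd s+b(X_s)\,\dd W_s$ with $\Sigma=bb^T$. Our argument gives this extension without a computation in coordinates. As there, we work with classical derivatives: $a\in C^1$, $\Sigma\in C^2$, and $U_s(y)$ is $C^{1,2}$ on $[0,t]\times\R^d$.

The operators $L+L^*$ and $\Div(\Sigma\nabla\,\cdot\,)$ are formally symmetric and have the same second-order part. Their difference $\beta\cdot\nabla+\kappa$ is therefore symmetric. Taking the adjoint reverses the sign of $\beta$, so $\beta=0$ and
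\[
(L+L^*)v=\Div(\Sigma\nabla v)+\kappa v,\qquad \kappa=L^*1 .
\]
The two steps \eqref{eq:linear} and \eqref{eq:path} now give
\[
-\dd U_s(X_s)=\Big(-\Div(\Sigma\nabla U_s)+\tfrac12\norm{b^T\nabla U_s}^2+\kappa\Big)\dd s-(b^T\nabla U_s)\cdot\dd W_s .
\]
Suppose that $U$ is admissible and that the first two terms in the bracket are integrable with respect to $\dd s\otimes\mathbb P$. Then, as before,
\[
\ED_{q_t}(p,U)=\E\int_0^t\Big(-\Div(\Sigma\nabla U_s)+\tfrac12\norm{b^T\nabla U_s}^2\Big)(X_s)\,\dd s+\E\int_0^t\kappa(X_s)\,\dd s ,
\]
and the last term does not depend on $U$.

\end{document}
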